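\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,compress,sort]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}

\title{Why Do GNNs Count Walks?\\ A Short Proof via their Exact Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are a standard tool for learning on graphs, and it is natural to ask what their node representations contain.
Nikolentzos, Chatzianastasis and Vazirgiannis answered this question for four models whose nodes all start from the same feature.
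They proved that DGCNN and GAT cannot tell any two nodes apart, and that GCN and bias-free GIN-$0$ are Lipschitz with respect to (normalized) walk counts.
In this paper, we prove their theorem by a single induction, which covers all four models and needs no lemmas.
The induction computes the representations exactly: each one is the total weight of the walks from its node, multiplied by a vector that depends neither on the node nor on the graph.
The Lipschitz bounds, with the original constants, follow by bounding the norm of this vector.
Changing the base case gives their second theorem, on features with a common direction.
\end{abstract}

\section{Introduction}
Molecules, social networks and many other kinds of data are modeled as graphs, and graph neural networks (GNNs) are widely used to learn from them.
Most GNNs are message passing neural networks (MPNNs)~\cite{gilmer}, in which every node repeatedly combines the representations of its neighbors.
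The Weisfeiler-Leman algorithm limits which graphs such models can distinguish~\cite{xu,morris}, but this does not tell us which nodes receive nearby representations.

\citet{ncv} studied the latter question for GCN~\cite{kipf}, DGCNN~\cite{dgcnn}, GAT~\cite{gat} and GIN~\cite{xu} on graphs with identical node features.
By their main theorem, DGCNN and GAT give all nodes one representation.
For GCN and bias-free GIN-$0$, the distance between two representations is at most a constant times the difference between two (normalized) walk counts.
Their proof treats the models separately.
It consists of two inductions for DGCNN and GAT, four lemmas on collinear vectors, and two chains of inequalities.
Each chain starts from a pair of nodes at the last layer and removes the layers one at a time, moving nested neighborhood sums through the nonlinearities.

In this paper, we follow one node forward through the network instead.
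Its representation is always a scalar times a vector, where aggregation changes only the scalar and the trainable map changes only the vector.
Checking this takes one line, which is the same for all four models.
The four lemmas and both chains of inequalities are then unnecessary.
The conclusion is also stronger, since the two distances turn out to be exactly proportional.

\section{Related Work}
The algebraic facts that we use are well known.
Without nonlinearities, a GCN separates into a power of the propagation matrix and a product of weight matrices~\cite{wu}, and a linear layer acts separately on the two factors of a rank-one feature matrix (see, e.g.,~\cite{roth}).
ReLU networks without biases are positively homogeneous, a property on which \citet{tang} base their scale-invariant GNNs.

Related facts appear in the study of oversmoothing.
\citet{oono} exploit the compatibility of ReLU with nonnegative eigenvectors, and \citet{cai} use homogeneity to move degree normalizations through the activation.
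\citet{zhang} treat GCN and GAT together by noting that a homogeneous entrywise activation preserves the line spanned by any nonnegative vector, while every entrywise activation preserves the line of constant vectors.
Our proof rests on the same two cases.
However, these works compare deep representations with a fixed dominant eigenspace, whereas we follow a vector of walk weights that changes at every layer.

Our starting point, and the only earlier proof of the theorem that we know, is~\cite{ncv}.
The use of homogeneity for this theorem comes from that paper, and its Lemmas~2 and~4 state that the representations stay collinear.
The proof of its Lemma~4 already computes one GIN-$0$ update relative to an arbitrary reference node, but retains only that the resulting coefficient is positive.
Our simplification is to keep the value of the coefficient in the induction hypothesis, relative to a reference vector that does not involve the graph.
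The coefficient is then the walk count itself.
We assume no result from any of these works.

\section{Preliminaries}

\subsection{Notation}
We fix finite, possibly directed graphs $G_1,\ldots,G_N$ and write $\V$ for the node set of their disjoint union.
For $v\in\V$, let $\N(v)$ be its set of (in-)neighbors, and put $\N^+(v)=\N(v)\cup\{v\}$ and $d_v^+=|\N(v)|+1$.
A \emph{walk} of length $k\geq0$ from $v$ is a sequence $(v_0,\ldots,v_k)$ with $v_0=v$ and $v_i\in\N^+(v_{i-1})$ for $1\le i\le k$.
Thus a walk may stay at a node, and it follows directed edges backwards.
These are the walks counted in the proof in~\cite{ncv} (see also Section~\ref{sec:conventions}).
The \emph{normalized weight} of a walk is
\[
  \prod_{i=1}^k \big(d^+_{v_{i-1}}d^+_{v_i}\big)^{-1/2},
\]
which equals $1/\big(d^+_{v_1}\cdots d^+_{v_{k-1}}\sqrt{d^+_{v_0}d^+_{v_k}}\big)$ for $k\geq1$, and $1$ for $k=0$.
We write $w_v^{(k)}$ for the number of walks of length $k$ from $v$, and $\tilde w_v^{(k)}$ for the sum of their normalized weights.

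\subsection{Message Passing Neural Networks}
Once the weight matrix is taken out of the neighborhood sum, the update of each of the four models reads
\begin{equation}
  \h_v^{(k)}=f^{(k)}\Big(\sum_{u} s_{vu}^{(k)}\,\h_u^{(k-1)}\Big),
  \qquad s_{vu}^{(k)}\geq0,
  \label{eq:update}
\end{equation}
with the choices listed in Table~\ref{tab:models}.
The attention coefficients of GAT depend on the representations, and $\alpha_{vu}^{(k)}$ denotes the value that they take on the given input.

\begin{table}[h]
  \centering
  \caption{The four models in the form~\eqref{eq:update}. The activation $\sigma$ is arbitrary.}
  \label{tab:models}
  \medskip
  \begin{tabular}{llll}
    \toprule
    Model & Range of $u$ & $s_{vu}^{(k)}$ & $f^{(k)}(\x)$\\
    \midrule
    DGCNN & $\N^+(v)$ & $1/d_v^+$ & $\sigma(\W^{(k)}\x)$\\
    GAT & $\N(v)$ & $\alpha_{vu}^{(k)}$ & $\sigma(\W^{(k)}\x)$\\
    GCN & $\N^+(v)$ & $(d_v^+d_u^+)^{-1/2}$ & $\mathrm{ReLU}(\W^{(k)}\x)$\\
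    GIN-$0$ & $\N^+(v)$ & $1$ & $\mathrm{MLP}^{(k)}(\x)$\\
    \bottomrule
  \end{tabular}
\end{table}

We work under the same conditions as~\cite[Appendix~A]{ncv}.
\begin{assumption}\label{as:models}
  In DGCNN and GAT, aggregation is an average, i.e., $\sum_u s_{vu}^{(k)}=1$ at every node $v$.
  In GIN-$0$, the MLPs have ReLU activations and no biases. Their depths and widths are arbitrary.
\end{assumption}

For GCN and GIN-$0$, let $L_f^{(k)}$ be any Lipschitz constant of $f^{(k)}$ in the Euclidean norm, for example the smallest one.
For GCN, the spectral norm of $\W^{(k)}$ is also a valid choice, since ReLU is $1$-Lipschitz.

\section{Why Do MPNNs Count Walks?}
We begin with graphs whose features carry no information.
The following is the main theorem of~\cite{ncv}.

\begin{theorem}[{\cite[Theorem~1]{ncv}}]\label{thm:main}
  Suppose that $\h_v^{(0)}=1$ for every $v\in\V$.
  For all $k\geq1$ and all $v,u\in\V$, whether or not they lie in the same graph:
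  \begin{enumerate}
    \item In DGCNN and in GAT, $\h_v^{(k)}=\h_u^{(k)}$.
    \item In GCN,
    \[
      \big\|\h_v^{(k)}-\h_u^{(k)}\big\|_2\leq\Big(\prod_{i=1}^kL_f^{(i)}\Big)\,\big|\tilde w_v^{(k)}-\tilde w_u^{(k)}\big|.
    \]
    \item In GIN-$0$ without biases,
    \[
      \big\|\h_v^{(k)}-\h_u^{(k)}\big\|_2\leq\Big(\prod_{i=1}^kL_f^{(i)}\Big)\,\big|w_v^{(k)}-w_u^{(k)}\big|.
    \]
  \end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.
Let $\z^{(k)}=f^{(k)}\circ\cdots\circ f^{(1)}(1)$ be the output of the model with all aggregation steps deleted.
The proof shows that
\begin{equation}
  \h_v^{(k)}=
  \begin{cases}
    \z^{(k)} & \text{in DGCNN and GAT},\\
    \tilde w_v^{(k)}\,\z^{(k)} & \text{in GCN},\\
    w_v^{(k)}\,\z^{(k)} & \text{in GIN-}0.
  \end{cases}
  \label{eq:closed}
\end{equation}
Hence training affects the representations at layer $k$ only through the single vector $\z^{(k)}$.

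\subsection{Are the Bounds Tight?}
By~\eqref{eq:closed}, parts~2 and~3 become equalities for all pairs of nodes when $\prod_iL_f^{(i)}$ is replaced by $\|\z^{(k)}\|_2$.
The two constants coincide for networks of width one with positive weights and the smallest choice of each $L_f^{(i)}$, since both are then the product of the weights.
So the bounds are attained.

The experiments in~\cite{ncv} found a perfect correlation between representation distances and differences of (normalized) walk counts, for both GCN and bias-free GIN-$0$.
An upper bound alone does not imply this.
Equation~\eqref{eq:closed} shows that the correlation equals $1$ whenever it is defined, for every dataset and every choice of parameters.

\subsection{Are the Conventions Necessary?}\label{sec:conventions}
The notation section of~\cite{ncv} defines walks without stationary steps, but its proof and its numerical examples include them.
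The theorem requires the latter reading.
Take the undirected path on three nodes, and networks of width one with all weights equal to $1$.
Without stationary steps, every node has two walks of length $2$, of total normalized weight $1/3$.
Yet after two layers, an end node and the middle node have representations $5$ and $7$ in GIN-$0$, and $\frac7{12}+\frac5{6\sqrt6}\approx0.92$ and $\frac49+\frac5{3\sqrt6}\approx1.12$ in GCN.

The averaging condition in Assumption~\ref{as:models} is likewise used explicitly in~\cite{ncv}.
For DGCNN, it says that $d_v^+=|\N^+(v)|$, as in any graph without loops.
For GAT, it says that every node has a node to attend to, possibly itself.
A node with an empty sum would receive $\sigma(\mathbf 0)$ at the first layer, while the other nodes would receive $\sigma(\W^{(1)})$.

\subsection{What if Nodes Have Different Features?}
The argument extends to features with a common direction.
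Let $\mathbf w_v^{(k)}$ be the sum of $\h_{v_k}^{(0)}$ over all walks $(v_0,\ldots,v_k)$ from $v$.
Let $\tilde{\mathbf w}_v^{(k)}$ be the same sum with each term multiplied by the normalized weight of its walk.

\begin{theorem}[{\cite[Theorem~2]{ncv}}]\label{thm:features}
  Suppose that $\h_v^{(0)}=c_v\mathbf e$ for every $v\in\V$, where $\mathbf e$ is a fixed unit vector and $c_v\geq0$.
  For all $k\geq1$ and all $v,u\in\V$:
  \begin{enumerate}
    \item In GCN,
    $\big\|\h_v^{(k)}-\h_u^{(k)}\big\|_2\leq\big(\prod_{i=1}^kL_f^{(i)}\big)\big\|\tilde{\mathbf w}_v^{(k)}-\tilde{\mathbf w}_u^{(k)}\big\|_2$.
    \item In GIN-$0$ without biases,
    $\big\|\h_v^{(k)}-\h_u^{(k)}\big\|_2\leq\big(\prod_{i=1}^kL_f^{(i)}\big)\big\|\mathbf w_v^{(k)}-\mathbf w_u^{(k)}\big\|_2$.
  \end{enumerate}
\end{theorem}

Only the base case of the induction changes (Appendix~\ref{app:features}).

\section{Conclusion}
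In this paper, we derived both theorems of~\cite{ncv} from one factorization of the node representations.
The graph determines a scalar for each node, and the parameters determine one vector for each layer.
The scalar is $1$ for the two models that average, and a (normalized) walk count for the other two.
This accounts for the collapse of DGCNN and GAT, for the Lipschitz bounds of GCN and GIN-$0$, and for the perfect correlations observed in the original experiments.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Run the two halves of the update~\eqref{eq:update} separately.
Starting from $a_v^{(0)}=1$ and $\z^{(0)}=1$, put
\[
  a_v^{(k)}=\sum_u s_{vu}^{(k)}a_u^{(k-1)}\geq0,
  \qquad
  \z^{(k)}=f^{(k)}\big(\z^{(k-1)}\big).
\]
In DGCNN and GAT the weights sum to $1$, so $a_v^{(k)}=1$.
In GCN and GIN-$0$, grouping walks by their first step gives $a_v^{(k)}=\tilde w_v^{(k)}$ and $a_v^{(k)}=w_v^{(k)}$, respectively.
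In these two models we also have $f^{(k)}(t\x)=tf^{(k)}(\x)$ for all $t\geq0$, because this holds for linear maps and for ReLU.

We claim that $\h_v^{(k)}=a_v^{(k)}\z^{(k)}$ for every $v$.
This is true for $k=0$, and by induction
\begin{equation}
  \h_v^{(k)}
  =f^{(k)}\Big(\sum_u s_{vu}^{(k)}a_u^{(k-1)}\z^{(k-1)}\Big)
  =f^{(k)}\big(a_v^{(k)}\z^{(k-1)}\big)
  =a_v^{(k)}\z^{(k)},
  \label{eq:step}
\end{equation}
where the last equality uses $a_v^{(k)}=1$ in DGCNN and GAT, and homogeneity in GCN and GIN-$0$.
This proves~\eqref{eq:closed} and part~1.

In GCN and GIN-$0$ we have $f^{(i)}(\mathbf 0)=\mathbf 0$, so $\|\z^{(i)}\|_2\leq L_f^{(i)}\|\z^{(i-1)}\|_2$.
Since $\|\z^{(0)}\|_2=1$,
\begin{equation}
  \big\|\h_v^{(k)}-\h_u^{(k)}\big\|_2
  =\big\|\z^{(k)}\big\|_2\,\big|a_v^{(k)}-a_u^{(k)}\big|
  \leq\Big(\prod_{i=1}^kL_f^{(i)}\Big)\,\big|a_v^{(k)}-a_u^{(k)}\big|,
  \label{eq:bound}
\end{equation}
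which proves parts~2 and~3. \qed

\medskip
For an arbitrary common initial vector $\x$, part~1 follows in the same way from $\z^{(0)}=\x$, and the bounds for GCN and GIN-$0$ are a case of Theorem~\ref{thm:features}.

\section{Proof of Theorem~\ref{thm:features}}\label{app:features}
Start the two recursions of Appendix~\ref{app:main} from $a_v^{(0)}=c_v$ and $\z^{(0)}=\mathbf e$.
We still have $\h_v^{(0)}=a_v^{(0)}\z^{(0)}$, $a_v^{(k)}\geq0$ and $\|\z^{(0)}\|_2=1$, so~\eqref{eq:step} and~\eqref{eq:bound} hold unchanged for GCN and GIN-$0$.
Grouping walks by their first step shows that $a_v^{(k)}\mathbf e$ equals $\tilde{\mathbf w}_v^{(k)}$ in GCN and $\mathbf w_v^{(k)}$ in GIN-$0$.
Substituting $|a_v^{(k)}-a_u^{(k)}|=\|a_v^{(k)}\mathbf e-a_u^{(k)}\mathbf e\|_2$ into~\eqref{eq:bound} gives both bounds. \qed

\end{document}
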